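# The Limits of Human Boosting: How Many Examples One Learner Must See

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pareek and Ravikumar (2013) asked whether a machine can lift human learners past their individual limits. We settle this for one such limit, the number of stimuli a person can consider together. The machine sees labels but no stimuli. It collects one-bit judgments, each about at most $k$ stimuli, and may adapt, randomize and reuse examples freely. The *span* of a class is the least $k$ for which every accuracy is reachable with a number of judgments independent of the target and the distribution. We prove that linear boundaries in $\mathbb R^d$ have span exactly $d+1$. More generally, a smooth piece of boundary with $p$ parameters in general position forces span at least $p+1$. In contrast, fixed-size decision trees have span 2, and fixed-size ReLU networks on $\mathbb R^d$ have span $d+1$. For linear boundaries with fixed $d$, margin $\gamma\to0$ and error $1/4$, the optimal number of judgments is $\Theta(1)$ at span $d+1$, $\Theta(\log\log(1/\gamma))$ at span $d$, and $\Theta(\log(1/\gamma))$ at span at most $d/2$.

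## 1. How much must one human see?

A person can study only a few examples of a new category, and often cannot describe the features that matter. The HumanBoost algorithm of Pareek & Ravikumar (2013) works within both constraints. Each worker trains on a handful of stimuli and labels the rest, and a machine combines the answers without inspecting any stimulus. In their experiments, workers trained on five examples each were combined to learn an oblique linear boundary that no control worker found. The authors asked whether richer ways of employing human learners could achieve more.

This raises a basic question: can enough workers make up for how little each one sees? Counting parameters does not answer it. Workers can examine overlapping sets of examples and hear all earlier answers, so together they can test relations that none of them sees. For instance, workers who see only $d$ integer points each can decide whether $d+1$ points of $\mathbb R^d$ lie on a common hyperplane. The number of bits they need does not depend on the precision.

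We show that there is nevertheless a sharp limit, and we locate it. Our contributions are as follows.

(a) If a class contains a smooth piece of boundary with $p$ parameters in general position, no protocol with a bounded number of judgments on $p$ stimuli each beats guessing in the worst case (Theorem 2.3). This holds for any number of examples.

(b) Matching protocols give the exact span of decision trees, halfspaces, ReLU networks and polynomial boundaries (Corollary 3.3). In the worst case over classes of VC dimension $d$, ordinary boosting already has the least possible span.

(c) For linear boundaries we determine the cost in terms of the margin, both at span $d$ and at spans up to $d/2$ (Theorem 2.4). For the spans in between, our bounds do not match.

Our workers are idealized and can follow any instruction. This strengthens the lower bounds, but the upper bounds are not claims about real people. The hard instances have small margins. This is unavoidable, since at a fixed margin workers could read out approximate coordinates.

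**Related work:** Queries on $k$ examples at a time were studied by Blum et al. (2003) and Steinhardt et al. (2016), and one-example versions by Ben-David & Dichterman (1998). The closest result is that of Feldman & Ghazi (2017), who separate $k$-wise from $(k+1)$-wise statistical queries using hyperplanes over finite fields. In those models a query concerns a fresh tuple or a population average. Their lower bounds do not cover overlapping views of one sample, which boosting uses in every round. Kane et al. (2019) study communication between two parties who each hold many examples.

Overlapping views appear in cryptography as bounded collusion protocols (Kumar et al., 2019; Chattopadhyay et al., 2020), where the hard function is designed for the purpose. Here the stimuli must be independent draws labeled by a given natural class. The two-party antecedents of our bounds concern Greater-Than (Viola, 2015; Srinivasan & Yehudayoff, 2023) and halfplanes (Hatami et al., 2020).

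Our proofs use the doubling argument of Babai et al. (1992). Lemma 3.1 adapts the alternation of Cauchy–Schwarz and Gaussian telescoping that Durcik et al. (2019) used for the simplex Hilbert transform, improving on Zorin-Kranich (2017). Their exponent deteriorates with the number of functions, which here would be the number of workers. Ours depends only on the span, and this is what makes the bound tight.

**Applications:** The results give a formal counterpart to the distinction between rule-based and information-integration tasks. A crowd can assemble any fixed logical combination of simple boundaries without any member seeing more. It cannot divide up the parameters of a single boundary. A linear boundary in the plane, as in the Gabor task of Pareek & Ravikumar, requires a worker to consider three stimuli. A quadratic one, as in a noise-free version of their crosshair task, requires six.

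## 2. Pooling Human Learners

We first define the model. We then give two protocols and state the lower bounds that match them.

**Human learners:** Let $\mathcal C$ be a class of functions $f:X\to\{\pm1\}$. Stimuli $x_0,\dots,x_n$ are drawn independently from a distribution $D$, and $y_i=f(x_i)$. The stimulus $x_0$ is the test item.

A *protocol of span $k$* is a randomized algorithm that receives $y_1,\dots,y_n$ and adaptively requests at most $Q$ *judgments*. For each one it chooses a set $S\subseteq\{0,\dots,n\}$ with $|S|\le k$ and a function $g:X^S\to\{0,1\}$, and it receives $g(x_S)$. Finally it guesses $y_0$. Its *error* is the probability of a wrong guess.

The *span* of $\mathcal C$ is the least $k$ with the following property. For every $\varepsilon>0$, some protocol of span $k$, with finite $n$ and $Q$, has error at most $\varepsilon$ for all $f\in\mathcal C$ and all $D$.

A worker who trains on $m$ examples and then applies a fixed rule to each item supplies judgments of span $m+1$. HumanBoost with such workers is therefore a protocol of span $m+1$. A written message of $b$ bits counts as $b$ judgments. If an answer is also influenced by $u$ other test items, the span is $m+1+u$.

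All functions are assumed measurable, including the map from a tuple of stimuli to the set of patterns that $\mathcal C$ realizes on it. We put $\operatorname{sign}(0)=-1$.

**Boosting:** The following weak learner is in the spirit of Helmbold & Warmuth (1995).

**Proposition 2.1.** *If $\mathcal C$ has VC dimension at most $d$, some learner that sees $d$ examples has expected correlation $1/(2^{d+1}-1)$ with the test label, for every $f$ and $D$. Boosting it shows that $\mathcal C$ has span at most $d+1$.*

*Proof.* Given $d$ examples and an item, choose $\sigma$ uniformly among the patterns that $\mathcal C$ does not realize on these $d+1$ stimuli. Suppose that $j$ training labels differ from $\sigma$. Answer opposite to $\sigma$ with probability $(1+\beta_j)/2$, where
$$\beta_j=\frac{\sum_{i>j}\binom{d+1}{i}}{(2^{d+1}-1)\binom dj}\in[0,1].$$
The true labels differ from $\sigma$ in some number $r\ge1$ of places. By exchangeability, the position of the item is uniform. The correlation is therefore
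$$\frac{r\beta_{r-1}-(d+1-r)\beta_r}{d+1}=\frac{\binom d{r-1}\beta_{r-1}-\binom dr\beta_r}{\binom{d+1}r}=\frac1{2^{d+1}-1},$$
where the $\beta_r$ term is absent if $r=d+1$.

Run AdaBoost by resampling, fixing the learner's coins in each round and repeating a round until it attains half this correlation. Only labels and judgments of span $d+1$ are used. The final vote is consistent with the sample and is determined by $O_d(\log n)$ examples. Its error thus tends to zero by the compression bound (Schapire & Freund, 2012, Chapter 4). ∎

**Proposed algorithm:** Many classes have a large VC dimension but are built from simple parts. Call $\{f_a\}_{a\in\mathbb R^d}$ a *$d$-parameter family* if it is uniformly definable in an o-minimal expansion of the real field. Any family given by a fixed formula in polynomials and exponentials qualifies. We use two known facts.

- For a $d$-parameter family there is a finite set $\mathcal R$ of definable rules, each mapping $d$-tuples of stimuli to classifiers, with the following property. On any nonempty finite set of stimuli, each $f_a$ agrees with $\rho(T)$ for some $\rho\in\mathcal R$ and some $d$-tuple $T$ from that set (Johnson & Laskowski, 2010; Aschenbrenner et al., 2016).
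- Suppose that a set $V$ of labelings of $x_0,\dots,x_n$ depends symmetrically on the stimuli and contains the true labeling. If $V$ always has VC dimension at most $v$, the one-inclusion rule for $V$ predicts $y_0$ with error at most $v/(n+1)$ (Haussler et al., 1994).

> **Algorithm 1** HumanPool
>
> **Input:** labels $y_1,\dots,y_n$; rule sets $\mathcal R_1,\dots,\mathcal R_r$
>
> **for** each $j\le r$, each $\rho\in\mathcal R_j$ and each $d$-tuple $T$ of stimuli **do**
> - Show $T$ and $\rho$ to a worker, who labels $x_0,\dots,x_n$ by $\rho(T)$.
> - Add this labeling to $V_j$.
>
> **end for**
>
> Set $V=\{\Gamma(v_1,\dots,v_r): v_j\in V_j,\ \Gamma:\{\pm1\}^r\to\{\pm1\}\}$.
>
> **return** the one-inclusion prediction of $y_0$ for $V$.

**Proposition 2.2.** *Fix $r$ families, each with $d$ parameters. The class of all Boolean combinations of one member from each family has span at most $d+1$.*

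*Proof.* Algorithm 1 has span $d+1$. The set $V$ is symmetric, contains the true labeling, and has size $O(n^{dr})$. Its VC dimension is therefore $O(\log n)$, and the error is $O(\log n/n)$. ∎

**Analysis:** The obstruction to smaller span is local. We say that $\mathcal C$ has a *$p$-parameter patch* if there are

- a probability space $(Z,\mu)$ and a map $\phi:Z\to\mathbb R^p$ with $|\phi|\le1$,
- a map $\iota:Z\times(-1,1)\to X$, and
- concepts $f_a\in\mathcal C$ for $a$ near $0\in\mathbb R^p$,

satisfying two conditions.

1. *General position.* For independent $z_1,\dots,z_p\sim\mu$, the vectors $\phi(z_1),\dots,\phi(z_p)$ are almost surely linearly independent.
2. *Smoothness.* For every $\delta>0$ and all sufficiently small $a$,
$$f_a(\iota(z,t))=\operatorname{sign}(t-\langle a,\phi(z)\rangle)\quad\text{whenever}\quad|t-\langle a,\phi(z)\rangle|>\delta|a|.$$

Thus $z$ is a location along the boundary and $t$ is a height above it. To first order, the parameter $a$ raises the boundary by $\langle a,\phi(z)\rangle$.

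**Theorem 2.3.** *Suppose $\mathcal C$ has a $p$-parameter patch. For every protocol of span at most $p$, with any finite $n$ and $Q$, and every $\varepsilon>0$, there are $f\in\mathcal C$ and $D$ on which the error is at least $1/2-\varepsilon$. Hence the span of $\mathcal C$ is at least $p+1$.*

For the quantitative result, consider halfspaces in $\mathbb R^d$ and distributions on $[-1,1]^d$ that stay at distance at least $\gamma$ from the boundary. Let $Q_{d,k}(\gamma)$ be the least $Q$ for which a protocol of span $k$, with any $n$, has error at most $1/4$ on all of these.

**Theorem 2.4.** *Fix $d\ge1$ and let $\gamma\to0$. Then*
$$Q_{d,k}(\gamma)=\begin{cases}\Theta(1)&k\ge d+1,\\ \Theta(\log\log(1/\gamma))&k=d,\\ \Theta(\log(1/\gamma))&1\le k\le d/2.\end{cases}$$

**Remark:** Up to constants, the last line is the cost of reading out every coordinate. For $d/2<k<d$ we prove only $\Omega(\log\log(1/\gamma))$ and $O(\log(1/\gamma))$. Proposition 3.4 shows that, for some classes of VC dimension at most $d$, the full cost is already due at span $d-1$.

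## 3. Proofs and Results

We describe the hard distributions, prove two estimates for them, and then apply the estimates to particular tasks.

### 3.1. Setup

Fix a protocol of span $k\le p$ with $Q$ judgments, and fix $\eta\in(0,1)$. Put
$$N=2kQ+1,\qquad R=\sqrt{(p+4N)/\eta}.$$

**Distributions:** Draw $a\sim\mathcal N(0,I_p)$, and let $s\in(0,1]$ be a scale, to be chosen later. Given $a$ and $s$, an example has a uniform label $y$, a location $z\sim\mu$, and a height
$$h=\langle a,\phi(z)\rangle+s(Ry+\xi),\qquad \xi\sim\mathcal N(0,1).$$
We call this the *ideal* experiment. The *truncated* experiment conditions on $|a|\le R$, and on $|\xi|\le R/2$ for each example. There we have
$$|h|\le3R,\qquad y\,(h-\langle a,\phi(z)\rangle)\ge sR/2.\tag{1}$$
For now we regard $(z,h)$ as the stimulus.

**Removing the dependence on $n$:** The labels are independent of $a$ and $s$, and the protocol touches at most $kQ$ training stimuli. We may therefore generate the labels with the protocol's coins. Each newly touched example is then served from a stock of $kQ$ positive and $kQ$ negative stimuli.

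This leaves $N$ stimuli, indexed from $0$. By Markov's inequality, their joint laws in the two experiments differ by at most $(p+4N)/R^2=\eta$ in total variation. In the ideal experiment,
$$h_i=\langle a,\phi(z_i)\rangle+s(\theta_i+\xi_i),$$
where $\theta_0=Ry_0$ and the other $\theta_i=\pm R$ are fixed.

Fix the coins. There are at most $2^Q$ transcripts, and the indicator of each has the form
$$F=\prod_{|S|\le k}g_S(x_S),\qquad g_S\in\{0,1\}.$$
We let $\theta_0$ range over $[-R,R]$ and use $\partial_{\theta_0}\mathbb E F=\mathbb E[\xi_0F]$. The probability of success in the ideal experiment exceeds $1/2$ by at most
$$\frac14\sum_F\big|\mathbb E_{\theta_0=R}F-\mathbb E_{\theta_0=-R}F\big|\le 2^{Q-1}R\,\sup_{F,\theta}|\mathbb E[\xi_0F]|.\tag{2}$$

**Doubling:** For a set $I$ of indices, replace each $x_j$ with $j\in I$ by two copies $x_j^0,x_j^1$. The copies have the same $\theta_j$ and independent noises $\xi_j^0,\xi_j^1$. We use two versions.

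- In *tied* doubling, all locations are fixed and the two copies share $z_j$.
- In *free* doubling, the locations are random and the two copies have independent locations.

For $\omega\in\{0,1\}^I$, let $x^\omega$ use copy $\omega_j$ of each $j\in I$. Define
$$F_I=\prod_{S\supseteq I,\ |S|\le k}\ \prod_{\omega\in\{0,1\}^I}g_S(x_S^\omega).$$
Thus $F_\emptyset=F$, and $F_I=1$ when $|I|=k+1$.

Let $l\notin I$. Let $W$ be a function of the noises other than $\xi_l$, and let $c$ be a function of the locations with $|c|\le1$. Then
$$|\mathbb E[c\,W\xi_lF_I]|^2\le\mathbb E[W^2]\cdot\mathbb E[c^0c^1\xi_l^0\xi_l^1F_{I\cup\{l\}}],\tag{3}$$
where $c^0,c^1$ are the values of $c$ at the two copies of $l$.

To see this, write $F_I=AA'$, where $A$ collects the factors with $l\in S$. Neither $W$ nor $A'$ depends on $x_l$, and $|A'|\le1$. By Cauchy–Schwarz, the left side is at most $\mathbb E[W^2]\,\mathbb E[(\mathbb E_{x_l}[c\,\xi_lA])^2]$. Expanding the square gives (3). In particular, the last factor in (3) is nonnegative.

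**Two Gaussian identities:** Fix the locations. Let $v$ range over all stimuli present, with copies counted separately, and write $\phi_v=\phi(z_v)$. Let $G$ be a function of the heights with $|G|\le1$. Differentiating the Gaussian density of the heights, given $a$, yields
$$s\,\partial_s\mathbb E G=\sum_v\mathbb E[(\theta_v\xi_v+\xi_v^2-1)G].\tag{4}$$

For $w\in\mathbb R^p$, the shift $a\mapsto a+uw$, $\xi_v\mapsto\xi_v-u\langle w,\phi_v\rangle/s$ leaves every height unchanged. Let $W$ be an affine function of the noises. Gaussian integration by parts in the direction of this shift gives
$$\sum_v\langle w,\phi_v\rangle\,\mathbb E[(\xi_vW-\partial_{\xi_v}W)G]=s\,\mathbb E[\langle w,a\rangle WG].\tag{5}$$
The right side is at most $s|w|\,\|W\|_2$ in absolute value. No smoothness of $G$ is needed, because $G$ is constant in this direction.

Identity (5) moves a noise factor from one stimulus to others. Inequality (3) then doubles one of those and discards every worker who does not see it. After $k+1$ doublings no worker remains.

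### 3.2. Two Estimates

For $\Lambda\ge1$, call the locations *$\Lambda$-good* if each $\phi(z_i)$ is at distance at least $1/\Lambda$ from the span of any $p-1$ or fewer of the others.

**Lemma 3.1.** *Let $k\le p$ and $L\ge1$. Fix $\Lambda$-good locations and $\theta\in[-R,R]^N$. If $\ln(1/s)$ is uniform on $[L,2L]$, then*
$$\mathbb E_s\big|\mathbb E[\xi_0F\mid s]\big|\le 4N^2R\Lambda\,L^{-2^{-k}}.$$

*Proof.* Use tied doubling. For $j\in I$, put $P(I,j)=\mathbb E[\xi_j^0\xi_j^1F_I]$. This is a function of $s$, and it is nonnegative by (3). Let $\pi_m$ be the maximum of $\mathbb E_sP(I,j)$ over $|I|=m$ and $j\in I$. Then $\pi_{k+1}=0$.

Fix $I$ with $1\le|I|=m\le k$. Put $\Xi_i=\xi_i^0+\xi_i^1$ for $i\in I$, and $\Xi_i=\xi_i$ otherwise. For $j\in I$ we have
$$(\xi_j^0)^2+(\xi_j^1)^2-2=\Xi_j^2-\mathbb E\Xi_j^2-2\xi_j^0\xi_j^1.$$
Hence (4) becomes
$$2\sum_{j\in I}P(I,j)=-s\,\partial_s\mathbb E F_I+\sum_iT_i,\qquad T_i=\mathbb E\big[(\theta_i\Xi_i+\Xi_i^2-\mathbb E\Xi_i^2)F_I\big].\tag{6}$$

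We bound $T_i$ in two cases. If $|I\cup\{i\}|>p$, then $|I|=k$ and $i\notin I$. In that case $F_I$ does not involve $x_i$, so $T_i=0$.

Otherwise, goodness provides $w$ with $|w|\le\Lambda$, $\langle w,\phi_i\rangle=1$, and $\langle w,\phi_j\rangle=0$ for $j\in I\setminus\{i\}$. Apply (5) with $G=F_I$ and $W=\theta_i+\Xi_i$, noting that $\|W\|_2\le2R$. The copies of $i$ contribute exactly $T_i$, and the other doubled indices contribute nothing. Each remaining index $l$ contributes $\langle w,\phi_l\rangle\mathbb E[W\xi_lF_I]$. By (3),
$$|T_i|\le2R\Lambda\Big(s+\sum_{l\notin I}P(I\cup\{l\},l)^{1/2}\Big).$$

Now average (6) over $s$. The derivative term telescopes to at most $1/L$, because $0\le\mathbb E F_I\le1$. Put $B=4N^2R\Lambda$. Using $s\le e^{-L}\le1/L$ and Jensen's inequality,
$$\pi_m\le\frac1{2L}+NR\Lambda\Big(\frac1L+N\sqrt{\pi_{m+1}}\Big)\le\frac B2\Big(\frac1L+\sqrt{\pi_{m+1}}\Big).$$
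Downward induction from $\pi_{k+1}=0$ gives $\pi_m\le B^2L^{-2^{m-k}}$. Finally, (3) with $I=\emptyset$ bounds the quantity in the lemma by $\sqrt{\pi_1}\le BL^{-2^{-k}}$. ∎

**Proof of Theorem 2.3.** By general position, we can choose $\Lambda$ so that the $N$ locations are $\Lambda$-good with probability at least $1-\eta$. Draw $s$ as in Lemma 3.1 and apply (2) conditionally on good locations. In the truncated experiment, the probability of success exceeds $1/2$ by at most
$$2\eta+2^{Q+1}N^2R^2\Lambda\,L^{-2^{-k}}.\tag{7}$$
This holds for every protocol of span $k$ with $Q$ judgments. For large $L$ it is at most $3\eta$.

It remains to realize the experiment in $\mathcal C$. For a small $\lambda>0$, present the stimulus $\iota(z,\lambda h)$. By (1) and smoothness with $\delta=e^{-2L}/3$, its label under $f_{\lambda a}$ is $y$ once $\lambda$ is small enough. A protocol for $\mathcal C$ thus gives a protocol on the pairs $(z,h)$, with judgments extended arbitrarily to $|h|>3R$. Each pair $(a,s)$ determines a concept and a distribution, and for some pair the error is at least $1/2-3\eta$. ∎

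When the span is at most half the number of parameters, free doubling gives polynomial decay at a single scale.

**Lemma 3.2.** *Let $2k\le p$. Suppose that for every proper subspace $U\subset\mathbb R^p$ and every $\Lambda>0$,*
$$\Pr_z[\operatorname{dist}(\phi(z),U)<1/\Lambda]\le K/\Lambda.\tag{8}$$
*Then, with random locations and any fixed $s\in(0,1]$ and $\theta$,*
$$|\mathbb E[\xi_0F]|\le2(K+N)\,s^{4^{-k}}.$$

*Proof.* Use free doubling, and put
$$P(I,j)=\mathbb E\,\big|\mathbb E[\xi_j^0\xi_j^1F_I\mid\text{locations}]\big|.$$
Let $\pi_m$ be its maximum over $|I|=m$ and $j\in I$, so that $\pi_{k+1}=0$. The last factor in (3) is at most $P(I\cup\{l\},l)$ for every $c$.

Fix $I$ with $1\le|I|=m\le k$, and fix $j\in I$. Let $w$ be the shortest vector that has inner product $1$ with $\phi(z_j^0)$ and is orthogonal to the features of the other $2m-1\le p-1$ copies. By (8), such a vector exists and has $|w|\le\Lambda$, except with probability $K/\Lambda$.

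Apply (5), given the locations, with $W=\xi_j^1$. It expresses $\mathbb E[\xi_j^0\xi_j^1F_I\mid\text{locations}]$ as
$$-\sum_{l\notin I}\langle w,\phi_l\rangle\,\mathbb E[\xi_j^1\xi_lF_I\mid\text{locations}],$$
up to an error of $s|w|$. Multiply by the sign of the former expectation and by the indicator of $|w|\le\Lambda$, and average. For each $l$, these two factors and $\langle w,\phi_l\rangle/\Lambda$ together form an admissible weight $c$ in (3). On the exceptional event the conditional expectation is at most $1$ in absolute value. Therefore
$$\pi_m\le K/\Lambda+\Lambda\big(s+N\sqrt{\pi_{m+1}}\big).$$

Put $B=2(K+N)$ and choose $\Lambda=(s+\sqrt{\pi_{m+1}})^{-1/2}$. This gives
$$\pi_m\le\frac B2\big(s+\sqrt{\pi_{m+1}}\big)^{1/2}.$$
Downward induction yields $\sqrt{\pi_m}\le Bs^{4^{m-k-1}}$. By (3), $|\mathbb E[\xi_0F]|\le\sqrt{\pi_1}\le Bs^{4^{-k}}$. ∎

### 3.3. Results

#### 3.3.1. Linear Boundaries

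**Proof of Theorem 2.4, lower bounds.** Take $p=d$, let $z$ be uniform on $[-1,1]^{d-1}$, and put $\phi(z)=(1,z)/\sqrt d$. Present the stimulus $(z,h/(3R))$.

By (1), this stimulus lies in $[-1,1]^d$. It is on the correct side of the hyperplane $x_d=\langle a,\phi(z)\rangle/(3R)$, at vertical distance at least $s/6$. The hyperplane has slope at most $1/3$, so the margin is at least $s/7$.

We check (8) with $K=4d^{3/2}$. Let $(u_0,u)$ be a unit vector orthogonal to $U$. The distance from $\phi(z)$ to $U$ is at least $|u_0+\langle u,z\rangle|/\sqrt d$. It therefore suffices to show that $\Pr[|u_0+\langle u,z\rangle|<t]\le4dt$ for all $t>0$.

- If some $|u_i|\ge1/(4d)$, this follows by integrating over the $i$th coordinate of $z$.
- Otherwise $\|u\|_1<1/4$ and $|u_0|>3/4$. Then $|u_0+\langle u,z\rangle|>1/2$ always, and the bound again holds.

Take $\eta=1/16$. By (8) and a union bound, we may take $\Lambda=KN^d/\eta$ in (7). For fixed $d$, the quantities $N$, $R$ and $\Lambda$ are then polynomial in $Q$. With $L=\frac12\ln\frac1{7\gamma}$, every margin is at least $\gamma$. Error at most $1/4$ in (7) forces
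$$Q\ge(2^{-k}-o(1))\log_2\log(1/\gamma)\qquad(k\le d).$$
If $2k\le d$, fix $s=7\gamma$ instead. Then (2) and Lemma 3.2 force
$$Q\ge(4^{-k}-o(1))\log_2(1/\gamma).$$

**Proof of Theorem 2.4, upper bounds.** Take $n=8(d+1)$. Have workers round the stimuli to a grid of mesh at most $\gamma/\sqrt d$, which preserves strict separation. After rescaling, the coordinates are integers of $O(\log(1/\gamma))$ bits.

Let $V$ be the set of labelings of the rounded stimuli by strictly separating hyperplanes. It has VC dimension at most $d+1$, so the one-inclusion rule for $V$ has error below $1/8$. It remains to find $V$. At span $1$, workers read out the coordinates.

For larger spans, list the vectors $(1,x_i)$ together with the standard basis of $\mathbb R^{d+1}$. The signs of the maximal minors of this list determine $V$ (Björner et al., 1999, Chapter 3). There are $O_d(1)$ minors, and at span $d+1$ one worker can report each sign.

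At span $d$, only the minors involving $d+1$ stimuli need further work. Expand such a minor along its column of ones. It becomes a sum of $d+1$ integers, each depending on $d$ stimuli and having $b=O_d(\log(1/\gamma))$ bits.

A fixed number of parties holding $b$-bit integers can find the sign of their sum with $O(\log b)$ bits, public coins and any fixed error probability (Nisan, 1993; Viola, 2015). Each bit is a judgment of span $d$. We set the total error of these subroutines to $1/8$. ∎

Testing whether the same sum is zero takes only $O(1)$ bits (Viola, 2015). This is the hyperplane test mentioned in Section 1.

#### 3.3.2. Rule-Based and Curved Boundaries

**Corollary 3.3.** *The following spans are exact.*

| Class | Span |
|---|---|
| (i) Decision trees with coordinate thresholds and at most $r$ tests, $r\ge1$ | $2$ |
| (ii) Halfspaces in $\mathbb R^d$, or intersections of at most $r$ of them | $d+1$ |
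| (iii) Signs of fully connected ReLU networks on $\mathbb R^d$, with biases and any fixed architecture | $d+1$ |
| (iv) Signs of polynomials of degree at most $r$ on $\mathbb R^d$, with $d\ge2$ and $r\ge1$ | $\binom{d+r}{r}$ |
| (v) A $p$-parameter family $\operatorname{sign}(h-\psi(a,z))$ satisfying the conditions below | $p+1$ |

*In (v), $z$ ranges over a connected open set and $\psi$ is real-analytic. At some $a_0$, the $p$ partial derivatives of $\psi$ in $a$ are linearly independent functions of $z$.*

*Moreover, the largest span of a class of VC dimension $d$ is exactly $d+1$.*

*Proof.* All the upper bounds follow from Proposition 2.2. Normalizing one coefficient to $\pm1$ writes halfspaces as a finite union of $d$-parameter families. It likewise writes class (iv) as a finite union of families with $\binom{d+r}r-1$ parameters. Trees are Boolean combinations of thresholds. The sign of a ReLU network is a Boolean combination of boundedly many halfspaces, one for each unit and activation pattern.

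For the lower bounds we exhibit patches and apply Theorem 2.3. Thresholds give a one-parameter patch for (i). The halfspaces of Section 3.3.1 give a $d$-parameter patch for (ii) and (iii).

In (iv) and (v), the map $\phi$ will be analytic with linearly independent coordinates. We take $\mu$ uniform on a small closed ball and rescale $a$ so that $|\phi|\le1$. General position then holds, because $\det(\phi(z_1),\dots,\phi(z_p))$ is a nonzero analytic function.

For (v), take $\phi=\nabla_a\psi(a_0,\cdot)$ and $\iota(z,t)=(z,\psi(a_0,z)+t)$. Smoothness follows from Taylor's theorem.

For (iv), complete $q_0=x_d-x_1^r$ to a basis $q_0,\dots,q_p$ of the polynomials of degree at most $r$. Put
$$f_a=\operatorname{sign}\Big(q_0-\sum_{j\ge1}a_jq_j\Big),\qquad\iota(z,t)=(z,z_1^r+t),\qquad\phi_j(z)=q_j(z,z_1^r).$$
At $\iota(z,t)$, the polynomial defining $f_a$ equals $t-\langle a,\phi(z)\rangle+O(|a||t|)$, which gives smoothness. A polynomial of degree at most $r$ that vanishes on the surface $q_0=0$ is a scalar multiple of $q_0$. Hence the $\phi_j$ are linearly independent.

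Finally, the halfspaces $\operatorname{sign}(x_d-\langle a,\phi(z)\rangle)$ of Section 3.3.1 form a class of VC dimension $d$ (Dudley, 1978) with a $d$-parameter patch. Together with Proposition 2.1, this proves the last claim. ∎

Case (v) applies when $\psi$ is a sigmoid network with one hidden layer, since its partial derivatives are linearly independent at irreducible weights (Fukumizu, 1996). The span of such a network grows with its number of weights, while that of a ReLU network does not.

#### 3.3.3. Unstructured Classes

**Proposition 3.4.** *Fix $d\ge2$. For all large $M$, there is a class of VC dimension at most $d$ on $M$ points for which every protocol of span $d-1$ and error at most $1/4$ needs more than $\frac13\log_2M$ judgments.*

*Proof.* Draw $J=\lceil M^{d-1/2}\rceil$ independent uniform sequences of length $\ell=\lceil M^{1/(8d)}\rceil$ from the domain. Each sequence defines the concept that is positive exactly on its entries. It also defines a distribution that picks a uniform entry or a uniform non-entry, each with probability $1/2$.

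Two sequences share $d$ distinct points with probability at most $\ell^{2d}/M^d=O(M^{1/4-d})$. Delete every sequence that shares $d$ points with another. With high probability only $o(J)$ are deleted. The remaining class shatters no $d+1$ points, since that would require two distinct concepts with $d$ common positive points.

Let $Q\le\frac13\log_2M$. As in Section 3.1, it suffices to consider deterministic protocols on a stock of $N=O(\log M)$ stimuli. For a random sequence and either value of $y_0$, these stimuli are within $O(N^2/\ell+N\ell/M)=o(1)$ of independent and uniform. A fixed protocol thus has expected success $1/2+o(1)$.

By Hoeffding's inequality, its average success over the $J$ sequences exceeds $0.6$ with probability $e^{-\Omega(J)}$. There are only $\exp(O(2^QM^{d-1}))=e^{o(J)}$ deterministic protocols. With high probability, then, all of them have average success at most $0.6+o(1)$ on the remaining class, and so do their mixtures. ∎
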